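# The exact threshold for generic identifiability of binary product mixtures with prescribed mixing probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elmore, Hall and Neeman proved that a general mixture of $r$ product distributions in $n$ binary variables is determined by its law once $n$ exceeds a bound of order $r\log r$. They also showed that this persists when the mixing probabilities are fixed at any non-zero values. We prove that, for prescribed non-zero mixing probabilities, a general mixture is determined among the mixtures with those probabilities if and only if $nr<2^n$. No value of $n$, of $r$ or of the probabilities is exceptional. This range extends past the bound $r(n+1)\leqslant 2^n$, which is necessary when the probabilities are free. If only $m>n$ of them are prescribed, we prove that $r(n+1)-m<2^n$ suffices.

## 0. Introduction.

We start from an example, translate it into a question about a morphism of varieties, and state our theorems. Earlier work is discussed after the statements.

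A factory has three machines, which make fractions $\pi_1,\pi_2,\pi_3$ of its output. The parts go unlabelled into one bin, and each part undergoes four pass-or-fail tests. A part from machine $i$ passes test $j$ with probability $x_{ij}$, and for a given machine the tests are independent. By sampling the bin we can estimate the fifteen numbers
$$\sum_{i=1}^3\pi_i\prod_{j\in J}x_{ij},\qquad \emptyset\neq J\subset\{1,2,3,4\}.$$
Goodman [11] found that these numbers do not determine the $\pi_i$ and the $x_{ij}$, even up to finitely many choices. But the factory knows the $\pi_i$. Our result says that it can then recover a general matrix $(x_{ij})$, up to exchanging machines with equal shares. This holds whatever the positive shares are. With five tests it could handle six machines, but not seven.

We pass to algebraic geometry. Let $k$ be a field of characteristic zero and let $n,r\geqslant1$. A point of $\mathrm{Sym}^r\mathbb A^{n+1}$ is an unordered collection of $r$ vectors $(x_{i0},x_{i1},\dots,x_{in})$. We call $x_{i0}$ the *weight* of the $i$-th vector. Elmore, Hall and Neeman [8] study the map
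$$\Phi:\mathrm{Sym}^r\mathbb A^{n+1}\longrightarrow\mathbb A^{2^n},\qquad \Phi_J=\sum_{i=1}^r x_{i0}\prod_{j\in J}x_{ij}\quad (J\subset\{1,\dots,n\}).$$
For $0\leqslant m\leqslant r$ and $\pi\in(k^*)^m$, let $X_\pi\subset \mathrm{Sym}^r\mathbb A^{n+1}$ be the image of the subspace
$$x_{10}=\pi_1,\quad\dots,\quad x_{m0}=\pi_m .$$
It has dimension $r(n+1)-m$, and for $m=0$ it is the whole symmetric power.

Theorems 0.2 and 0.4 of [8] give a constant $C(r)$, of order $r\log r$, with the following property. If $n>C(r)$, then $\Phi$ is birational onto its image, and no $X_\pi$ lies in its exceptional locus. In particular $\Phi$ is birational on every $X_\pi$. The authors ask for sharper estimates of $C(r)$. For the inversion problem with known weights we find the exact answer.

**THEOREM 0.1.** — *Let $n,r\geqslant1$, and let $\pi\in(k^*)^r$ be arbitrary.*

(i) *The closure of $\Phi(X_\pi)$ has dimension $\min(nr,\,2^n-1)$.*

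(ii) *The restriction of $\Phi$ to $X_\pi$ is birational onto its image if and only if $nr<2^n$.*

(iii) *If $nr<2^n$ and $\pi'\in(k^*)^r$ is not a rearrangement of $\pi$, then a general point of $\Phi(X_\pi)$ does not lie in $\Phi(X_{\pi'})$.*

For $\pi=(1,\dots,1)$ we have $X_\pi=\mathrm{Sym}^r\mathbb A^n$, and (ii) becomes a statement of classical invariant theory. It gives the exact range in which the "special atoms" of [8, Theorem 4.8] generate the field of invariants.

**COROLLARY 0.2.** — *Let the symmetric group $\Sigma_r$ permute $r$ vectors $(x_{i1},\dots,x_{in})$. The multilinear power sums $\sum_i\prod_{j\in J}x_{ij}$ generate the field $k(x_{ij})^{\Sigma_r}$ if and only if $nr<2^n$.*

Our second theorem allows some of the weights to remain unknown.

**THEOREM 0.3.** — *Let $0\leqslant m\leqslant r$, and let $\pi\in(k^*)^m$ be arbitrary. The restriction of $\Phi$ to $X_\pi$ is birational onto its image in each of the following cases:*

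(a) *$m>n$ and $r(n+1)-m<2^n$;*

(b) *$n\geqslant7$ and $r<\lfloor 2^n/(n+1)\rfloor$.*

*Remark 0.4.* — Birationality on $X_\pi$ compares a mixture only with competitors that share the prescribed weights, whereas [8, Theorem 0.4] allows arbitrary competitors. Some restriction on the competitors is unavoidable once $r(n+1)>2^n$, since every non-empty fibre of $\Phi$ is then infinite.

The parameter count in (a) is sharp except possibly for the case of equality, because $\Phi|_{X_\pi}$ cannot be generically finite if $r(n+1)-m>2^n$. For $m<r$ we do not settle the case of equality, nor the cases with $m\leqslant n$ that fall outside (b).

We now turn to the literature, which concerns the case $m=0$. Allman, Matias and Rhodes [1] used Kruskal's theorem to show that $n\geqslant2\lceil\log_2r\rceil+1$ suffices. Catalisano, Geramita and Gimigliano [5] computed the dimension of the image of $\Phi$ in all cases. After work of Bocci and Chiantini [2] and of Bocci, Chiantini and Ottaviani [3], Casarotti and Mella [4] proved birationality for $n\geqslant5$ and $r<\lfloor2^n/(n+1)\rfloor$; see also Massarenti and Mella [13]. The case $m=0$ of Theorem 0.3(b) is theirs, and our proof of (b) uses their theorem.

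These results do not imply Theorem 0.1, for two reasons. First, they concern general weights, and the proper subvariety $X_\pi$ might lie in the locus they discard. Second, no birationality theorem for the unrestricted map can go beyond $r=2^n/(n+1)$, while Theorem 0.1 covers about $2^n/n^2$ further values of $r$. For $n=10$ the first limit is $93$, and we reach $102$.

Our proof studies multilinear polynomials with $r$ general critical points. We show that a degenerate Hessian would produce positive-dimensional critical loci whose linear span is impossibly small. Contact loci of this kind go back to Terracini and to Chiantini and Ciliberto [6]. Their detection by Hessians is used in [7], and bounding their span inside a product of lines is the strategy of [2]. The new ingredient is an estimate in terms of the polynomials that are constant on each component (Lemma 3.2).

With fixed weights one cannot finish in the usual way, by varying the weights. We use monodromy instead. Double transitivity is proved as in Harris [12]. Its use to exclude linear relations is familiar from the study of roots of polynomials; see Girstmair [10].

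Section 1 draws a statistical consequence. Section 2 fixes the notation and states the two results we quote. Section 3 contains the preliminary lemmas, and Section 4 proves the theorems.

## 1. Statistical consequences.

As in [8], a theorem about binary variables gives information about arbitrary ones. Consider a mixture
$$P=\sum_{i=1}^r\pi_i\,P_{i1}\otimes\cdots\otimes P_{in},$$
where the $P_{ij}$ are any probability measures on $\mathbb R$. Fix Borel sets $A_1,\dots,A_n\subset\mathbb R$ and put $x_{ij}=P_{ij}(A_j)$.

**COROLLARY 1.1.** — *Assume $nr<2^n$, and let $\Pi$ be a countable set of probability vectors with $r$ positive entries. There is a Lebesgue null set $N\subset[0,1]^{nr}$ with the following property. If $\pi\in\Pi$ and $(x_{ij})\notin N$, then up to relabelling, $P$ has no other expression as a mixture of $r$ product measures with weight vector in $\Pi$.*

*Proof.* — For each pair $\pi,\pi'\in\Pi$, Theorem 0.1(ii) or (iii) discards a proper algebraic subset of the matrices $x$. Put all these subsets in $N$. For each $j$, also put in $N$ those $x$ for which the $r$ vectors $\big(\prod_{l\in J}x_{il}\big)_{J\not\ni j}$ are dependent. This is a proper algebraic subset, since $r\leqslant2^{n-1}$.

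For $x\notin N$, any second expression for $P$ has, after relabelling, the same $\pi$ and the same $x$. Let $Y$ have law $P$. For a Borel set $A$ and $j\notin J$,
$$\Pr\big(Y_j\in A,\ Y_l\in A_l\text{ for all }l\in J\big)=\sum_i\pi_iP_{ij}(A)\prod_{l\in J}x_{il}.$$
These linear equations determine the numbers $P_{ij}(A)$. $\square$

For instance, it is enough to know that the mixing probabilities are rational. Their values are then determined along with the components.

## 2. Notation and background.

The data in our theorems are defined over a finitely generated subfield of $k$, which embeds in $\mathbb C$. The conclusions are unaffected by extension of the ground field. We therefore take $k=\mathbb C$. "General" means "in a dense Zariski open set". A morphism from an irreducible variety is birational onto its image exactly when a general point is alone in its fibre.

Let $V$ be the space of polynomials in $t_1,\dots,t_n$ of degree at most one in each variable. It has dimension $2^n$. Let $V_j\subset V$ consist of the polynomials in $t_1,\dots,t_j$ only. We write $H_f(p)$ for the Hessian matrix of $f$ at $p$.

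For $p\in\mathbb A^n$, let $\varphi(p)\in V^*$ be evaluation at $p$. In the basis dual to the monomials, $\Phi$ sends points $x_1,\dots,x_r\in\mathbb A^n$ with weights $\pi_1,\dots,\pi_r$ to $\sum\pi_i\varphi(x_i)$. Let $T_p\subset V^*$ be the image of $d\varphi_p$. It has as a basis the $n$ functionals $f\mapsto\partial_jf(p)$. Put $\widehat T_p=T_p\oplus\mathbb C\varphi(p)$.

**DEFINITION 2.1.** — *For $x=(x_1,\dots,x_r)\in\mathbb A^{nr}$ and $S\subset\{1,\dots,r\}$, put*
$$L(x)=\{f\in V\mid df(x_i)=0\text{ for all }i\},\qquad L_S(x)=\{f\in L(x)\mid f(x_i)=0\text{ for }i\in S\}.$$

Thus $L(x)$ is the annihilator of $\sum T_{x_i}$, and it contains the constants.

We quote two results. The first is the dimension theorem for secant varieties of $(\mathbb P^1)^n$, restated by means of Terracini's lemma.

**THEOREM 2.2** ([5, Theorem 4.1]). — *If $n\geqslant5$ and $x$ is general, then $\dim\sum_{i=1}^r\widehat T_{x_i}=\min(r(n+1),2^n)$.*

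The second says that $(\mathbb P^1)^n$ is not tangentially weakly defective in the stated range. We need it only for Theorem 0.3(b).

**THEOREM 2.3** ([4, Theorem 26]). — *If $n\geqslant7$, $r<\lfloor2^n/(n+1)\rfloor$ and $x$ is general, then each $x_i$ is an isolated point of $\{p\mid\widehat T_p\subset\sum_j\widehat T_{x_j}\}$.*

*Remark 2.4.* — Let $A$ and $A'$ be affine spaces, and let $Z\subset A\times A'$ be a constructible set with dense image in $A$. By generic smoothness, $Z$ contains the graph of a holomorphic map defined on a small ball in $A$. The ball may be chosen inside any given dense Zariski open set. This is how we turn a failure of identifiability into an identity that can be differentiated.

## 3. Preliminary results.

Call a germ of a $\gamma$-dimensional complex submanifold of $\mathbb A^n$ *uniform* if every $\gamma$ of the functions $t_1,\dots,t_n$ form a coordinate system on it. Our first lemma uses the same recursion as the Sauer–Shelah lemma.

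**LEMMA 3.1.** — *If $Z$ is a uniform germ of dimension $\gamma$, then $\dim V|_Z\geqslant\sum_{i=0}^\gamma\binom ni$.*

*Proof.* — This is clear for $\gamma=0$ and for $\gamma=n$. Otherwise we use induction on $n$. Let $c$ be the value of $t_n$ at the base point, and put $Z'=Z\cap\{t_n=c\}$. Forgetting $t_n$ identifies $Z$ and $Z'$ with uniform germs in $\mathbb A^{n-1}$, of dimensions $\gamma$ and $\gamma-1$. The restriction $V|_Z\to V_{n-1}|_{Z'}$ is onto, and its kernel contains $(t_n-c)V_{n-1}|_Z$. Hence
$$\dim V|_Z\geqslant\sum_{i\leqslant\gamma-1}\binom{n-1}i+\sum_{i\leqslant\gamma}\binom{n-1}i=\sum_{i\leqslant\gamma}\binom ni.\qquad\square$$

**LEMMA 3.2.** — *Let $C_1,\dots,C_r\subset\mathbb A^n$ be irreducible subvarieties of dimension $\gamma\geqslant1$, not necessarily distinct, each containing a uniform germ of dimension $\gamma$. Put $C=\bigcup C_i$ and $h_j=\dim V_j|_C$. Let $\lambda$ be the dimension of the space of functions in $V|_C$ that are constant on each $C_i$. Then*

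(i) *$h_{j+1}>h_j$ for $0\leqslant j<n$;*

(ii) *$h_n\geqslant h_{n-\gamma}+(2^\gamma-1)\lambda$.*

*Proof.* — (i) If $h_{j+1}=h_j$, then $V_j|_C$ is stable under multiplication by $t_{j+1}$. It contains $1$, and hence all powers of $t_{j+1}$. These powers are linearly independent on $C_1$, which is impossible.

(ii) Write points as $(z,w)\in\mathbb A^{n-\gamma}\times\mathbb A^\gamma$. Each $C_i$ dominates the second factor, so the images of the $C_i$ contain a common dense open set. A general box $B=\prod_{l=1}^\gamma\{a_l,b_l\}$ has all its $2^\gamma$ vertices in this set. For $v\in B$, let $e_v(w)$ be the multilinear polynomial equal to $1$ at $v$ and to $0$ at the other vertices.

Fix $v_0\in B$. The polynomial $e_{v_0}$ does not vanish identically on any $C_i$. Therefore the subspace $e_{v_0}V_{n-\gamma}|_C$ of $V|_C$ has dimension $h_{n-\gamma}$.

Choose $F_1,\dots,F_\lambda\in V$ restricting to a basis of the functions constant on each $C_i$. It suffices to show that the $(2^\gamma-1)\lambda$ elements
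$$e_v(w)F_a(z,v)\in V,\qquad v\in B\setminus\{v_0\},\quad 1\leqslant a\leqslant\lambda,$$
are independent on $C$ modulo this subspace. Take a relation with coefficients $c_{v,a}$, and restrict it to $C\cap\{w=v\}$ for some $v\neq v_0$. We find that $\sum_ac_{v,a}F_a$ vanishes on this slice. The function is constant on each $C_i$, and the slice meets each $C_i$. So it vanishes on $C$, and all the $c_{v,a}$ are zero. $\square$

Next we collect the arithmetic that will be needed.

**LEMMA 3.3.** — (i) *If $n\geqslant2$ and $nr<2^n$, then $nr\leqslant2^n-2$.*

(ii) *If $n\geqslant2$ and $(n-1)/2\leqslant\gamma\leqslant n-1$, then $\sum_{i=1}^\gamma\binom ni\geqslant\gamma\,\frac{2^n-2}{n-1}$.*

(iii) *If $n\geqslant6$ and $s=\lfloor2^n/(n+1)\rfloor$, then $n^2s>(n-1)(2^n-2)$.*

*Proof.* — (i) Suppose $n$ divides $2^n-1$, and let $p$ be the least prime factor of $n$. The order of $2$ modulo $p$ divides both $n$ and $p-1$. It is therefore $1$, which is absurd.

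(ii) The numbers $\binom ni$ with $1\leqslant i\leqslant n-1$ have mean $(2^n-2)/(n-1)$. Put $\delta=n-1-\gamma\leqslant\gamma$. The last $\delta$ of these numbers repeat the first $\delta$, and those in between are at least as large as each of them. So deleting the last $\delta$ does not lower the mean.

(iii) For $n=6,7,8,9$ the inequality reads $324>310$, $784>756$, $1792>1778$ and $4131>4080$. For $n\geqslant10$, use $s\geqslant(2^n-n)/(n+1)$ together with
$$n^2(2^n-n)-(n^2-1)(2^n-2)=2^n-n^3+2n^2-2>0.\qquad\square$$

The last result of this section is what allows the weights to be arbitrary.

**PROPOSITION 3.4.** — *Let $n\geqslant2$, and let $B\subset V$ be an open ball. Let $p_1,\dots,p_e:B\to\mathbb A^n$ be distinct holomorphic maps such that each $p_a(f)$ is a critical point of $f$. If constants $c_1,\dots,c_e$ satisfy*
$$\sum_ac_a\varphi(p_a(f))=0\qquad\text{for all }f\in B,$$
*then all the $c_a$ vanish.*

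*Proof.* — The variety $I_1=\{(p,f)\mid df(p)=0\}$ is a vector bundle over $\mathbb A^n$, so it is irreducible of dimension $2^n$. Its image in $V$ contains $B$. It is therefore a finite covering space over a dense Zariski open set $V^0\subset V$. For $a\neq b$, the equation $\partial_a\partial_bf(p)=0$ defines a proper closed subset of $I_1$. After shrinking $V^0$, we may assume that no such mixed derivative vanishes at any critical point of any $f\in V^0$.

Let $G$ be the monodromy group of the covering, acting on a fibre $\Omega$. It is transitive, since $I_1$ is irreducible. We claim that it is also transitive on ordered pairs of distinct elements.

Let $p\neq p'$ be points differing in exactly $d$ coordinates. The space $V$ is preserved by permutations of the variables and by affine substitutions in each variable. So we may normalise to $p=0$ and $p'=\varepsilon_1+\dots+\varepsilon_d$, where the $\varepsilon_j$ are the unit vectors.

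If $d\leqslant2$, then every $f\in V$ satisfies
$$\partial_2f(p')-\partial_2f(p)=\partial_1\partial_2f(p).$$
Hence $p$ and $p'$ cannot both be critical points of an element of $V^0$.

If $d\geqslant3$, consider the monomials $t_at_b$ with $a\leqslant d$ and $a<b$. They are critical at $p$. Their gradients at $p'$ are $\varepsilon_a+\varepsilon_b$ for $b\leqslant d$, and $\varepsilon_b$ for $b>d$. These vectors span $\mathbb C^n$. So the $2n$ conditions $df(p)=df(p')=0$ are independent.

The triples $(p,p',f)$ with $d\geqslant3$ and both points critical thus form a vector bundle over an open subset of $\mathbb A^{2n}$. The covering of $V^0$ by ordered pairs of distinct critical points is Zariski open in this bundle. It is therefore connected or empty, and the claim follows.

Shrink $B$ so that it lies in $V^0$. Identify $\Omega$ with the set of sheets over $B$; the $p_a$ are distinct sheets. Put
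$$R=\Big\{c\in\mathbb C^\Omega\ \Big|\ \sum_{\omega\in\Omega}c_\omega\varphi(\omega(f))=0\text{ for all }f\in B\Big\}.$$
By analytic continuation, $R$ is stable under $G$. Evaluating on $1\in V$ shows that $R$ lies in the hyperplane $\sum c_\omega=0$. If $|\Omega|=1$ we are done. Otherwise $G$ is doubly transitive, so its permutation character has inner product $2$ with itself, and this hyperplane is an irreducible representation. Since $\varphi$ is injective, $R$ contains no difference of two distinct basis vectors. Hence $R=0$. $\square$

## 4. Proofs of the main theorems.

*Notation 4.1.* — Let $\ell$ be the least value of $\dim L(x)$, and let $O\subset\mathbb A^{nr}$ be the open set where it is attained. Put
$$I=\{(x,f)\in O\times V\mid f\in L(x)\},$$
and let $q:I\to V$ be the projection. The equations $df(x_i)=0$ are linear in $f$ and have constant rank over $O$. So they define $I$, as a scheme, as a vector bundle of total dimension $nr+\ell$. In particular its tangent space at $(x,f)$ is
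$$\big\{(\xi_1,\dots,\xi_r,F)\ \big|\ dF(x_i)+H_f(x_i)\xi_i=0\text{ for all }i\big\}.\tag{1}$$
The group $\Sigma_r\times\Sigma_n$ acts on the irreducible variety $I$, permuting the points and the variables.

**PROPOSITION 4.2.** — *If $\ell\geqslant2$, then at a general point $(x,f)\in I$ all the matrices $H_f(x_i)$ are invertible.*

*Proof.* — By symmetry, the corank of $H_f(x_i)$ at a general point of $I$ is a number $\gamma$ independent of $i$. We assume $\gamma\geqslant1$ and derive a contradiction.

*Step 1: the critical loci.* Let $Y$ be the closure of $q(I)$, and fix a general $(x,f)\in I$. Then $f$ is a non-constant polynomial and a smooth point of $Y$, and $q:I\to Y$ is a submersion near $(x,f)$. By (1), the kernel of $dq$ is $\bigoplus_i\ker H_f(x_i)$. So the fibre of $q$ has dimension $r\gamma$ at $(x,f)$, and
$$\dim Y=nr+\ell-r\gamma.\tag{2}$$

Near $x$, this fibre is the product of the germs of the critical locus of $f$ at the points $x_i$. The $i$-th germ has Zariski tangent space $\ker H_f(x_i)$, and hence dimension at most $\gamma$. The dimensions add up to $r\gamma$, so each germ is smooth of dimension $\gamma$. Let $C_i$ be the component of the critical locus through $x_i$. Since $f$ is not constant, $\gamma\leqslant n-1$.

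These germs are uniform. Indeed, take an index $i$ and a set $J$ of $\gamma$ coordinates. The condition that $\ker H_f(x_i)$ project isomorphically onto $\mathbb C^J$ is open on the part of $I$ where the coranks equal $\gamma$. It holds somewhere for some pair $(i,J)$. By symmetry it holds somewhere for each pair. As $I$ is irreducible, all these conditions hold at a general point.

Lemma 3.2 therefore applies to the $C_i$, and we adopt its notation. Put
$$\kappa=h_n-\lambda,\qquad\rho=\frac{2^n-\ell}{n}.$$
Thus $\kappa$ is the codimension in $V$ of the space of polynomials that are constant on each $C_i$. Note that
$$0<\rho\leqslant r,\qquad\rho\leqslant(2^n-2)/n.\tag{3}$$

*Step 2: an upper bound for $\kappa$.* Let $F\in V$ be tangent to $Y$ at $f$, and let $p\in C_i$ be close to $x_i$. Replacing $x_i$ by $p$ gives a point of $I$ over $f$ at which $q$ is still a submersion. By (1), there is a vector $\xi$ with $dF(p)=-H_f(p)\xi$. The matrix $H_f(p)$ is symmetric and kills the tangent space of $C_i$ at $p$. So $dF(p)$ vanishes on that tangent space.

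Hence $F$ is constant on $C_i$ near $x_i$, and so on all of $C_i$. This holds for every $i$. By (2) and (3),
$$\kappa\leqslant2^n-\dim Y=n\rho-r(n-\gamma)\leqslant\gamma\rho.\tag{4}$$

*Step 3: lower bounds for $\kappa$.* Suppose first that $\gamma\geqslant(n-1)/2$. Lemmas 3.1 and 3.3(ii) give
$$\kappa\geqslant\dim V|_{C_1}-1\geqslant\gamma\,\frac{2^n-2}{n-1}>\gamma\rho,$$
contrary to (4).

We may thus assume $\gamma+1\leqslant n/2$, which forces $n\geqslant4$. The set $C$ contains the $r$ general points $x_i$, and general points impose the maximal number of conditions on any linear system. With (3) this gives
$$h_{n-2}\geqslant\min(r,2^{n-2})\geqslant\rho.\tag{5}$$
Lemma 3.2(ii) reads
$$\kappa\geqslant h_{n-\gamma}+(2^\gamma-2)\lambda.\tag{6}$$
If $\gamma=1$, then Lemma 3.2(i) gives $\kappa\geqslant h_{n-1}>h_{n-2}\geqslant\rho$, contrary to (4).

There remains the case $\gamma\geqslant2$, in which $n\geqslant6$. Put $\mu=\min(r,\lfloor2^n/(n+1)\rfloor)$. By (3) and Lemma 3.3(iii), we have $\mu>\rho(n-1)/n$. By Theorem 2.2, the sum $\widehat T_{x_1}+\dots+\widehat T_{x_\mu}$ is direct. So the values at $x_1,\dots,x_\mu$, together with the derivatives along the $C_i$ at these points, give $\mu(\gamma+1)$ independent functionals on $V|_C$. Using (4), we obtain
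$$\lambda=h_n-\kappa\geqslant\mu(\gamma+1)-\gamma\rho>\rho\Big(1-\frac{\gamma+1}n\Big)\geqslant\frac\rho2.$$
If $\gamma=2$, then (5) and (6) give $\kappa>2\rho$. If $\gamma\geqslant3$, then (6) gives $\kappa>(2^{\gamma-1}-1)\rho\geqslant\gamma\rho$. Both conclusions contradict (4). $\square$

**COROLLARY 4.3.** — *For general $x$, the space $\sum T_{x_i}$ has dimension $\min(nr,2^n-1)$. If $nr\leqslant2^n-2$, then $q:I\to V$ is a local biholomorphism at a general point of $I$.*

*Proof.* — We always have $\ell\geqslant\max(1,2^n-nr)$. If $\ell\geqslant2$, then $dq$ is injective at a general point, by (1) and Proposition 4.2. Hence $nr+\ell\leqslant2^n$, equality holds, and $dq$ is bijective. So in every case $\ell=\max(1,2^n-nr)$. $\square$

*Proof of Theorem 0.1.* — The weights are non-zero, so the differential of $x\mapsto\sum\pi_i\varphi(x_i)$ has image $\sum T_{x_i}$. Corollary 4.3 now gives (i). In particular $\Phi|_{X_\pi}$ is not generically finite when $nr\geqslant2^n$.

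Assume $nr<2^n$, and fix any $\pi'\in(\mathbb C^*)^r$. We shall show that, for general $x$, every solution $y\in\mathbb A^{nr}$ of
$$\sum_i\pi_i\varphi(x_i)=\sum_j\pi_j'\varphi(y_j)\tag{7}$$
is *trivial*, meaning that the pairs $(\pi'_j,y_j)$ are a rearrangement of the pairs $(\pi_i,x_i)$. This gives (iii), and the case $\pi'=\pi$ gives the rest of (ii).

If $n=1$, then $r=1$ and the assertion is clear. Let $n\geqslant2$, so that $nr\leqslant2^n-2$ by Lemma 3.3(i). Suppose the assertion fails. By Remark 2.4 there is a holomorphic family $y(x)$ of non-trivial solutions, defined on a ball $D\subset O$ on which the $x_i$ are distinct.

Differentiating (7) gives $\sum T_{x_i}\subset\sum T_{y_j}$. The left side has dimension $nr$, so the two sides are equal. Thus every $f\in L(x)$ is also critical at every $y_j(x)$.

By Corollary 4.3, the map $q$ has a holomorphic local inverse $f\mapsto(x(f),f)$ on some ball $B\subset V$, with $x(f)\in D$. The maps $x_i(f)$ and $y_j(x(f))$ are holomorphic families of critical points, and (7) is a relation among them with constant coefficients. Collect the terms belonging to equal maps. By Proposition 3.4, all the resulting coefficients vanish.

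The $r$ maps $x_i$ are distinct, and $\pi_i\neq0$. So each $x_i$ must equal some $y_j$. This uses up all $r$ of the $y_j$, so the matching is a bijection and matched weights agree. The solution is therefore trivial, a contradiction. $\square$

We turn to Theorem 0.3. Put $U=\{m+1,\dots,r\}$; this set indexes the unknown weights. We must carry the invertibility of the Hessians from $L(x)$ to its subspace $L_U(x)$. The argument is the degree count familiar from star configurations; compare [9].

**LEMMA 4.4.** — *Assume $m>n$ and $nr+|U|<2^n$, and let $x$ be general. Then $L_U(x)$ has dimension $2^n-nr-|U|$, and its general element has invertible Hessian at every $x_i$.*

*Proof.* — The hypotheses give $n(n+1)<2^n$, so $n\geqslant5$. By Lemma 3.3(i) and Corollary 4.3, we have $\ell=2^n-nr\geqslant2$.

By Theorem 2.2, the $r$ functionals $f\mapsto f(x_i)$ on $L(x)$ have rank $\min(r,\ell)$. So some $\min(r,\ell)$ of them are independent for general $x$. By symmetry, any $\min(r,\ell)$ of them are. Since $|U|+1\leqslant\min(r,\ell)$, it follows that
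$$\dim L_S(x)=\ell-|S|\qquad\text{whenever }|S|\leqslant|U|+1.\tag{8}$$

Put $\Delta_i(f)=\det H_f(x_i)$, a form of degree $n$ in $f$. Call a pair $(i,S)$ *bad* if $\Delta_i$ vanishes identically on $L_S(x)$ for general $x$. By symmetry, badness depends only on $|S|$ and on whether $i\in S$. It suffices to show that no pair with $|S|\leqslant|U|$ is bad.

Suppose there is such a bad pair, and choose one with $|S|$ minimal. By Proposition 4.2, $S$ is not empty. Nor is $S=\{i\}$, because subtracting a constant does not change a Hessian. So we may delete from $S$ an element other than $i$, obtaining a set $S'$.

For each $j\notin S'\cup\{i\}$, the pair $(i,S'\cup\{j\})$ is bad. There are at least $r-|S|\geqslant m>n$ such indices $j$. By (8), the corresponding spaces $L_{S'\cup\{j\}}(x)$ are distinct hyperplanes in $L_{S'}(x)$. A form of degree $n$ that vanishes on more than $n$ hyperplanes is zero. So $(i,S')$ is bad, contradicting minimality. $\square$

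*Proof of Theorem 0.3.* — Put
$$E(x)=\sum_{i\leqslant m}T_{x_i}+\sum_{i\in U}\widehat T_{x_i}.$$
Its annihilator is $L_U(x)$. We first check that a general $x$ has the following two properties.

(P1) The sum defining $E(x)$ is direct.

(P2) Each $x_i$ is isolated in the set of common critical points of the elements of $L_U(x)$.

In case (a), both follow from Lemma 4.4. In case (b), (P1) follows from Theorem 2.2. Suppose (P2) fails in case (b), so that an irreducible curve of common critical points passes through some $x_i$. Every $f\in L_{\{1,\dots,r\}}(x)\subset L_U(x)$ is constant on this curve, and hence zero on it. So $\widehat T_p\subset\sum\widehat T_{x_j}$ for all $p$ on the curve, contrary to Theorem 2.3.

Now parametrise $X_\pi$ by $(w,x)\in\mathbb A^U\times\mathbb A^{nr}$, and write
$$\Psi(w,x)=\sum_{i\leqslant m}\pi_i\varphi(x_i)+\sum_{i\in U}w_i\varphi(x_i).$$
When all the $w_i$ are non-zero, the image of $d\Psi$ is $E(x)$. By (P1), $\Psi$ is an immersion at a general point.

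Suppose the theorem fails. Remark 2.4 gives a holomorphic map $\sigma:(w,x)\mapsto(w',y)$, defined on a small open set $D$ of general points, such that
$$\Psi(w,x)=\Psi(w',y),\tag{9}$$
and such that $(w,x)$ and $(w',y)$ always define different points of $X_\pi$. Since $\Psi$ is an immersion on $D$, the map $\sigma$ is a local biholomorphism. After shrinking $D$ to a product of balls, we may therefore assume that $y$ also satisfies (P1) and (P2), that the $y_j$ are distinct, and that the $w'_j$ are non-zero.

Differentiating (9) gives $E(x)=E(y)$, and hence $L_U(x)=L_U(y)$. Fix $x$ and vary $w$. By (P2), each $y_j$ is then an isolated point of a fixed algebraic set, so it does not move. Thus $y$ depends only on $x$. Since $d\sigma$ is invertible, the map $x\mapsto y$ is a local biholomorphism.

Fix $i\in U$. Differentiating (9) with respect to $w_i$ gives
$$\varphi(x_i)=\sum_{j\in U}a_j\varphi(y_j),\qquad a_j=\partial w'_j/\partial w_i.$$
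Hold $w$ fixed, use $y$ as coordinates, and differentiate with respect to $y_j$ for $j\in U$. Writing $M$ for the span of the $\varphi(y_l)$ with $l\in U$, we get
$$a_jT_{y_j}\subset T_{x_i}+M.$$
The right side has dimension at most $n$ modulo $M$. By (P1) for $y$, at most one $a_j$ is non-zero. So $\varphi(x_i)$ is proportional to some $\varphi(y_j)$ with $j\in U$, which means that $x_i=y_j$. By continuity, this index $j$ is constant on $D$. After renumbering, $y_i=x_i$ for all $i\in U$.

Next differentiate (9) with respect to $x_i$, for $i\in U$. This gives
$$(w_i-w'_i)\,T_{y_i}\subset M+\sum_{j\leqslant m}T_{y_j},$$
and (P1) for $y$ forces $w_i=w'_i$.

The terms indexed by $U$ therefore cancel from (9), leaving
$$\sum_{i\leqslant m}\pi_i\varphi(x_i)=\sum_{i\leqslant m}\pi_i\varphi(y_i)$$
throughout $D$. If $m\geqslant1$, then $nm<2^n$, and we may apply Theorem 0.1(ii) with $m$ components. It shows that for general $x$ the remaining terms also agree up to order. So $(w,x)$ and $(w',y)$ define the same point of $X_\pi$, a contradiction. $\square$

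## BIBLIOGRAPHY

[1] E. S. ALLMAN, C. MATIAS, J. A. RHODES, Identifiability of parameters in latent structure models with many observed variables, Ann. Statist. 37 (2009), 3099–3132.

[2] C. BOCCI, L. CHIANTINI, On the identifiability of binary Segre products, J. Algebraic Geom. 22 (2013), 1–11.

[3] C. BOCCI, L. CHIANTINI, G. OTTAVIANI, Refined methods for the identifiability of tensors, Ann. Mat. Pura Appl. 193 (2014), 1691–1702.

[4] A. CASAROTTI, M. MELLA, From non-defectivity to identifiability, J. Eur. Math. Soc. 25 (2023), 913–931; arXiv:1911.00780.

[5] M. V. CATALISANO, A. V. GERAMITA, A. GIMIGLIANO, Secant varieties of $\mathbb P^1\times\cdots\times\mathbb P^1$ ($n$-times) are not defective for $n\geqslant5$, J. Algebraic Geom. 20 (2011), 295–327; arXiv:0809.1701.

[6] L. CHIANTINI, C. CILIBERTO, Weakly defective varieties, Trans. Amer. Math. Soc. 354 (2002), 151–178.

[7] L. CHIANTINI, G. OTTAVIANI, N. VANNIEUWENHOVEN, An algorithm for generic and low-rank specific identifiability of complex tensors, SIAM J. Matrix Anal. Appl. 35 (2014), 1265–1287.

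[8] R. ELMORE, P. HALL, A. NEEMAN, An application of classical invariant theory to identifiability in nonparametric mixtures, Ann. Inst. Fourier 55 (2005), 1–28.

[9] A. V. GERAMITA, B. HARBOURNE, J. MIGLIORE, Star configurations in $\mathbb P^n$, J. Algebra 376 (2013), 279–299.

[10] K. GIRSTMAIR, Linear relations between roots of polynomials, Acta Arith. 89 (1999), 53–96.

[11] L. A. GOODMAN, Exploratory latent structure analysis using both identifiable and unidentifiable models, Biometrika 61 (1974), 215–231.

[12] J. HARRIS, Galois groups of enumerative problems, Duke Math. J. 46 (1979), 685–724.

[13] A. MASSARENTI, M. MELLA, Bronowski's conjecture and the identifiability of projective varieties, Duke Math. J. 173 (2024); arXiv:2210.13524.
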